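# A short proof of the limit theorem for the score and LRT processes under a selective genotyping that varies along the genome

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rabier and Delmas on which the AdaptSgenoLasso is based. The setting is a backcross with Haldane's model, Gaussian noise and two fixed marker maps, in which a positive proportion of the individuals is genotyped. The parameters range over a compact set, the variance is bounded away from zero, and small gene effects of both signs are allowed near the true parameter. Under the null hypothesis and under local alternatives with finitely many genes, the score process converges to an interpolated Gaussian process, and the likelihood ratio process is uniformly close to the squared score process. The proof uses one finite-dimensional Gaussian limit and a Taylor expansion in a single real variable. It needs no tightness estimate, no theory of non-identifiable mixtures and no rate of convergence for the estimators.

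**Keywords:** Gaussian process, Selective Genotyping, Interval Mapping, Likelihood Ratio Test, Contiguity

**AMS Subject Classification:** Primary 62F05; 62F03; 60G15

## 1. Motivation

A Quantitative Trait Locus (QTL) is a position on the genome that influences a quantitative trait. Individuals with extreme trait values are the most informative about QTLs, and selective genotyping [7, 9] saves cost by genotyping only them.

Rabier and Delmas [15] let the amount of selection depend on the locus. The most extreme individuals are genotyped on a dense map, and moderately extreme ones on a sparse map. Their variable selection method, the AdaptSgenoLasso, rests on their Theorem 4.1, which gives the limits of the score process and of the Likelihood Ratio Test (LRT) process along the chromosome.

The proof of that theorem is long and imports several of its steps from other papers. The purpose of this note is to prove the whole theorem from textbook results. We also obtain convergence of the LRT process in the uniform norm, and we allow the true mean and variance to lie on the boundary of their range.

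## 2. Model

The chromosome is the segment $[0,T]$. In a backcross under Haldane's model, the genome of an individual is $X(t)=X(0)(-1)^{N(t)}$, where $X(0)$ is a uniform random sign and $N$ is an independent standard Poisson process. Thus $X$ is a Markov process, $-X$ has the same law as $X$, and

$$\mathrm E X(t)=0,\qquad \mathrm E X(t)X(t')=\rho(t,t'):=e^{-2|t-t'|}.$$

The trait is

$$Y=\mu_0+\sum_{s=1}^m q_sX(t_s^\star)+\sigma_0\varepsilon ,$$

where $\varepsilon$ is standard normal and independent of $X$, and $t_1^\star,\dots,t_m^\star\in[0,T]$ are the QTL locations. We consider $n$ independent individuals, indexed by $j$, under two hypotheses:

- $\mathcal H_0$: $q_1=\dots=q_m=0$;
- $\mathcal H_{a\vec t^\star}$: $q_s=a_s/\sqrt n$, with $m$, the $a_s$ and the $t_s^\star$ fixed.

The dense map is $\mathrm T^1_K=\{0=t_1<\dots<t_K=T\}$. The sparse map $\mathrm T^2_K$ is a subset of it containing $0$ and $T$. Given fixed thresholds $S^1_-\le S^2_-\le S^2_+\le S^1_+$, possibly infinite, put

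$$R_1=\mathbb R\setminus[S^1_-,S^1_+],\qquad R_2=[S^1_-,S^1_+]\setminus[S^2_-,S^2_+].$$

The trait $Y$ is always observed. If $Y\in R_i$, the genome is observed on $\mathrm T^i_K$. If $Y\notin R_1\cup R_2$, no genotype is observed.

## 3. Outline

### 3.1. Preliminaries

Interval Mapping [7] fits a one-QTL model at every location $t$ and tests whether the effect is zero. With complete genotyping, the resulting statistics were studied in [2, 4, 10], among others. Classical selective genotyping is treated in [13], and in [14] for several QTLs.

The closest work is [15], whose proof follows [2, 13, 14]. It has four main steps:

1. Tightness of the score process is obtained from its modulus of continuity.
2. The mean under the alternative is obtained from moment computations in the supplement of [14].
3. The supremum of the LRT process is handled by a general theorem on mixtures [3], whose assumptions are stated to hold without a written verification.
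4. Contiguity is derived from the mixture likelihood of the incomplete data with $m$ QTLs.

The general theorems of [1, 5] offer another route to step 3. They take as hypotheses uniform consistency and a uniform quadratic expansion in all identifiable parameters, and these would still have to be checked here.

We replace the four steps by three observations.

- The score process is the image of one random vector under a fixed linear map, so step 1 is unnecessary.
- The likelihood ratio of the *complete* data is an explicit Gaussian one. Le Cam's lemmas applied to it give steps 2 and 4 together.
- The LRT statistic lies between two log-likelihood differences in which only the QTL effect moves. Step 3 then reduces to consistency and a scalar Taylor formula.

The devices themselves are classical. The consistency argument is Wald's [17], and the two-sided bound on a profile likelihood is the one used by Murphy and van der Vaart [11, 12]. Deducing the local behaviour of incomplete data from that of complete data is in the spirit of Le Cam and Yang [8]. Formula (4) below is the key lemma of [2, 13], which we prove again. What is new here is only the way these devices are combined to prove the theorem.

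### 3.2. Roadmap

Section 4 defines the two processes and states the theorem. Section 5 contains the proof.

## 4. Some theoretical results

### 4.1. Score test and LRT at a location $t$

For $i=1,2$ and $t\notin \mathrm T^i_K$, let $t^{\ell,i}<t<t^{r,i}$ be the neighbours of $t$ in $\mathrm T^i_K$, and set

$$\alpha_i(t)=\frac{\sinh 2(t^{r,i}-t)}{\sinh 2(t^{r,i}-t^{\ell,i})},\qquad \beta_i(t)=\frac{\sinh 2(t-t^{\ell,i})}{\sinh 2(t^{r,i}-t^{\ell,i})},$$

$$\xi_i^2(t)=\alpha_i^2(t)+\beta_i^2(t)+2\alpha_i(t)\beta_i(t)\rho(t^{\ell,i},t^{r,i}).$$

We check in Section 5 that these are the coefficients of [15]. For a vector $x$ indexed by $\mathrm T^i_K$, define its interpolation

$$J_ix(t)=\alpha_i(t)\,x(t^{\ell,i})+\beta_i(t)\,x(t^{r,i}).$$

At the markers of $\mathrm T^i_K$, put $J_ix(t)=x(t)$ and $\xi_i(t)=1$. The pair $(\alpha_i,\beta_i)$ tends to $(1,0)$ and $(0,1)$ at the two ends of a marker interval. Hence $J_ix$ and $\xi_i$ are continuous on $[0,T]$, and $\xi_i>0$.

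Let

$$U_i(t)=\mathrm E\{X(t)\mid X(t_k),\ t_k\in \mathrm T^i_K\},\qquad u(t)=U_1(t)1_{Y\in R_1}+U_2(t)1_{Y\in R_2}\in[-1,1].$$

The one-QTL model at $t$ has parameter $\theta=(q,\mu,\sigma)$. Its likelihood for one individual [15, Section 4.1] is a mixture of two Gaussian densities, multiplied by a factor free of $\theta$. The first weight is $\mathrm P\{X(t)=1\mid X(t^{\ell,i}),X(t^{r,i})\}$ if $Y\in R_i$, and $1/2$ for an individual that is not genotyped. In every case it equals $\{1+u(t)\}/2$. The factor free of $\theta$ affects neither test, so we take as log-likelihood

$$l_t(\theta)=\log\Big\{\frac{1+u(t)}2f_{(\mu+q,\sigma)}(Y)+\frac{1-u(t)}2f_{(\mu-q,\sigma)}(Y)\Big\},\tag{1}$$

where $f_{(\mu,\sigma)}$ is the $\mathcal N(\mu,\sigma^2)$ density.

Let $l^n_t$ be the sum of (1) over the $n$ individuals, let $\theta_0=(0,\mu_0,\sigma_0)$, and let $\Theta$ be the parameter set. The score and LRT statistics are

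$$S_n(t)=\frac{\partial_ql^n_t(\theta_0)}{\sqrt{\mathrm{Var}_{\mathcal H_0}\,\partial_ql^n_t(\theta_0)}},\qquad \Lambda_n(t)=2\Big\{\max_{\Theta}l^n_t-\max_{\Theta\cap\{q=0\}}l^n_t\Big\}.$$

Finally, put

$$\mathcal A_i=\mathrm E_{\mathcal H_0}\{(Y-\mu_0)^21_{Y\in R_i}\},\qquad v(t)=\mathcal A_1\xi_1^2(t)+\mathcal A_2\xi_2^2(t).$$

With $\varphi$ the standard normal density, the identity $\int_z^\infty x^2\varphi(x)\,dx=\int_z^\infty\varphi(x)\,dx+z\varphi(z)$ shows that $\mathcal A_1$ and $\mathcal A_2$ are the constants (6) and (8) of [15].

### 4.2. Main result on the score and LRT processes

We write $\nu=(\mu,\sigma)$ and use the maximum norm on parameters. The parameter set is subject to the following condition.

**(C)** $\Theta$ is a compact subset of $\mathbb R^2\times(0,\infty)$ containing $\theta_0$. There is $\delta>0$ such that, whenever $(q,\nu)\in\Theta$ lies within $\delta$ of $\theta_0$, we have $(q',\nu)\in\Theta$ for all $|q'|\le\delta$.

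For a compact $\Theta$, this holds if $\theta_0$ is an interior point. It also holds if $\Theta=[-M,M]\times\Theta'$ with $M>0$ and $(\mu_0,\sigma_0)\in\Theta'$.

**Theorem 4.1** (Rabier and Delmas [15]). *Assume (C) and $\mathcal A_1+\mathcal A_2>0$. Under $\mathcal H_0$ and under $\mathcal H_{a\vec t^\star}$, as $n\to\infty$,*

$$S_n\Rightarrow Z\ \text{ in }C[0,T],\qquad \sup_{t\in[0,T]}|\Lambda_n(t)-S_n^2(t)|\to0\ \text{ in probability}.\tag{2}$$

*Consequently $\Lambda_n\Rightarrow Z^2$ in $C[0,T]$. In particular, the finite-dimensional distributions of $\Lambda_n$ converge to those of $Z^2$, and $\sup\Lambda_n$ converges in law to $\sup Z^2$.*

*Here $Z$ is the Gaussian process with unit variance*

$$Z(t)=\frac{\sqrt{\mathcal A_1}\,\xi_1(t)V_1(t)+\sqrt{\mathcal A_2}\,\xi_2(t)V_2(t)}{\sqrt{\mathcal A_1\xi_1^2(t)+\mathcal A_2\xi_2^2(t)}},$$

*where $V_1$ and $V_2$ are independent Gaussian processes with unit variance such that*

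$$V_i(t)=\frac{\alpha_i(t)V_i(t^{\ell,i})+\beta_i(t)V_i(t^{r,i})}{\xi_i(t)}\quad(t\notin\mathrm T^i_K),$$

$$\mathrm{Cov}\{V_i(t_k),V_i(t_{k'})\}=\rho(t_k,t_{k'})\quad(t_k,t_{k'}\in\mathrm T^i_K).$$

*They are centred under $\mathcal H_0$. Under $\mathcal H_{a\vec t^\star}$,*

$$\mathrm E V_i(t_k)=\frac{\sqrt{\mathcal A_i}}{\sigma_0^2}\sum_{s=1}^ma_s\rho(t_s^\star,t_k)\quad(t_k\in\mathrm T^i_K).\tag{3}$$

*The mean functions of $V_1$, $V_2$ and $Z$ on $[0,T]$ follow from (3) by the linear formulae above.*

**Remark 1.** Two requirements that are implicit in [15] have been made explicit. The inequality $\mathcal A_1+\mathcal A_2>0$ says that some individuals are genotyped, and without it $S_n$ is undefined. Some condition like the second sentence of (C) is also needed, since $\Lambda_n\equiv0$ when $\Theta\subset\{q=0\}$. The proof in [15] lets the parameter move in every direction of $\mathbb R^3$, which corresponds to the interior case of (C). One of the $\mathcal A_i$ may vanish, and QTLs may lie on markers.

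## 5. Proof of Theorem 4.1

After some preliminaries, we treat in turn the score process under $\mathcal H_0$, the score process under $\mathcal H_{a\vec t^\star}$, and the LRT process. Unless stated otherwise, expectations and the symbols $o_P$, $O_P$ refer to $\mathcal H_0$, under which $Y$ is independent of $X$.

### Preliminaries

Besides the central limit theorem, Slutsky's lemma and the continuous mapping theorem, we use two standard results.

**Uniform law of large numbers** ([6, Theorem 2]; [16, Example 19.8]). Let $O_1,O_2,\dots$ be i.i.d., and let $c$ range over a compact subset of a Euclidean space. Suppose that $F(o,c)$ is measurable in $o$ and continuous in $c$, and that $\mathrm E\sup_c|F(O_1,c)|<\infty$. Then $n^{-1}\sum_jF(O_j,c)$ converges almost surely, uniformly in $c$, to the continuous function $\mathrm EF(O_1,c)$.

**Le Cam's lemmas** ([16, Examples 6.5 and 6.7]). Suppose that, under $P_n$, the vector $(W_n,\log dQ_n/dP_n)$ converges in law to a Gaussian vector $(W,\lambda)$ with $\mathrm E\lambda=-\frac12\mathrm{Var}\,\lambda$. Then $P_n(E_n)\to0$ implies $Q_n(E_n)\to0$ for any events $E_n$. Moreover, under $Q_n$, $W_n$ converges in law to $W+\mathrm{Cov}(W,\lambda)$.

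*The weights.* Let $t\notin\mathrm T^i_K$. By the Markov property, $U_i(t)$ is a function of the two signs $X(t^{\ell,i})$ and $X(t^{r,i})$. This function is odd, because $-X$ has the law of $X$. It is therefore of the form $\alpha X(t^{\ell,i})+\beta X(t^{r,i})$. Multiplying by each sign and taking expectations gives

$$\alpha+\beta\rho(t^{\ell,i},t^{r,i})=\rho(t^{\ell,i},t),\qquad \alpha\rho(t^{\ell,i},t^{r,i})+\beta=\rho(t,t^{r,i}),$$

whose solution is $(\alpha_i(t),\beta_i(t))$. Hence, for all $t\in[0,T]$,

$$U_i(t)=J_iX(t),\qquad \mathrm EU_i(t)=0,\qquad \mathrm EU_i^2(t)=\xi_i^2(t).\tag{4}$$

If $Q^{x,y}=\mathrm P\{X(t)=1\mid X(t^{\ell,i})=x,\,X(t^{r,i})=y\}$, then $2Q^{x,y}-1=\alpha_ix+\beta_iy$. So $\alpha_i=Q^{1,1}-Q^{-1,1}$ and $\beta_i=Q^{1,1}-Q^{1,-1}$, which is the definition used in [15].

By (4), $u$ is continuous in $t$. Since $R_1$ and $R_2$ are disjoint,

$$\mathrm E\{u(t)\mid Y\}=0,\qquad \mathrm E\{u^2(t)(Y-\mu_0)^2\}=v(t).\tag{5}$$

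The function $v$ is continuous and positive, hence bounded away from zero.

*Derivatives in $q$.* With $x=q(Y-\mu)/\sigma^2$, formula (1) reads

$$l_t(\theta)=\log f_{(\mu,\sigma)}(Y)-\frac{q^2}{2\sigma^2}+\log\{\cosh x+u(t)\sinh x\}.$$

The last term is at most $|x|$ in absolute value. Its derivative $w$ with respect to $x$ satisfies $|w|\le1$ and $dw/dx=1-w^2$, and $w=u(t)$ at $x=0$. Therefore

$$\partial_ql_t(0,\nu)=\frac{u(t)(Y-\mu)}{\sigma^2},\qquad \partial_q^2l_t(\theta)=\frac{(1-w^2)(Y-\mu)^2}{\sigma^4}-\frac1{\sigma^2}.\tag{6}$$

Both $l_t(\theta)$ and $\partial^2_ql_t(\theta)$ are continuous in $(t,\theta)$. When $\theta$ ranges over a compact subset of $\mathbb R^2\times(0,\infty)$, both are bounded by a constant times $1+Y^2$. The uniform law of large numbers thus applies to both. By (5) and (6),

$$\mathrm{Var}\,\partial_ql_t(\theta_0)=-\mathrm E\,\partial_q^2l_t(\theta_0)=\frac{v(t)}{\sigma_0^4}=:I(t).\tag{7}$$

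### 5.1. Study under $\mathcal H_0$

Let $W_n=(W^1_n,W^2_n)$ be the finite-dimensional vector with coordinates

$$W_n^i(t_k)=\frac1{\sqrt n}\sum_{j=1}^n(Y_j-\mu_0)1_{Y_j\in R_i}X_j(t_k),\qquad t_k\in\mathrm T^i_K.$$

By (4), (6) and (7),

$$S_n(t)=\frac{\sum_ju_j(t)(Y_j-\mu_0)}{\sqrt{nv(t)}}=\Psi(W_n)(t),\qquad\text{where}\quad\Psi(x^1,x^2)=\frac{J_1x^1+J_2x^2}{\sqrt v}.$$

The map $\Psi$ is linear from a finite-dimensional space into $C[0,T]$, so it is continuous.

The summands of $W_n$ are i.i.d. and centred. The covariance of the coordinates $(i,t_k)$ and $(i',t_{k'})$ is $\mathcal A_i\rho(t_k,t_{k'})$ if $i=i'$, and zero otherwise. By the central limit theorem, $W_n$ converges in law to the vector $W$ with coordinates $\sqrt{\mathcal A_i}\,V_i(t_k)$, the $V_i$ being centred. Since $J_iV_i=\xi_iV_i$, we have $\Psi(W)=Z$, and so $S_n\Rightarrow Z$. The variances of $V_i(t)$ and $Z(t)$ equal one by the definitions of $\xi_i$ and $v$.

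### 5.2. Study under $\mathcal H_{a\vec t^\star}$

Let $P_n$ and $Q_n$ be the laws, under $\mathcal H_0$ and $\mathcal H_{a\vec t^\star}$, of the complete data: the traits, together with the genotypes of all individuals at all markers and QTLs. All our statistics are functions of these data.

Put $G_j=\sum_sa_sX_j(t_s^\star)$. The genotypes have the same law under both hypotheses. Given the genotypes, the alternative shifts the Gaussian variable $Y_j$ by $G_j/\sqrt n$. Hence

$$\log\frac{dQ_n}{dP_n}=\frac1{\sigma_0^2\sqrt n}\sum_{j=1}^n(Y_j-\mu_0)G_j-\frac1{2\sigma_0^2n}\sum_{j=1}^nG_j^2 .$$

Let $\tau^2=\mathrm EG_1^2/\sigma_0^2$. The first term is a normalized sum of centred i.i.d. variables of variance $\tau^2$, and the second tends to $-\tau^2/2$. Under $P_n$, the pair $(W_n,\log dQ_n/dP_n)$ therefore converges to a Gaussian vector $(W,\lambda)$ with $\lambda\sim\mathcal N(-\tau^2/2,\tau^2)$ and

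$$\mathrm{Cov}\{W^i(t_k),\lambda\}=\frac{\mathrm E\{(Y_1-\mu_0)^21_{Y_1\in R_i}\}\ \mathrm E\{X_1(t_k)G_1\}}{\sigma_0^2}=\frac{\mathcal A_i}{\sigma_0^2}\sum_{s=1}^ma_s\rho(t_s^\star,t_k).$$

This is $\sqrt{\mathcal A_i}$ times the right-hand side of (3). By Le Cam's lemmas, under $Q_n$ the vector $W_n$ converges to $(\sqrt{\mathcal A_i}\,V_i(t_k))_{i,k}$, where the $V_i$ now have the means (3). Applying $\Psi$ gives $S_n\Rightarrow Z$ under $\mathcal H_{a\vec t^\star}$.

The same lemmas give contiguity. It is thus enough to prove the second half of (2) under $\mathcal H_0$.

### 5.3. Study of the LRT process

*Consistency.* Let $\bar f_\theta=\frac12\{f_{(\mu+q,\sigma)}+f_{(\mu-q,\sigma)}\}$. Its characteristic function $s\mapsto e^{\mathrm i\mu s-\sigma^2s^2/2}\cos(qs)$ has a zero unless $q=0$. So $\bar f_\theta=f_{(\mu_0,\sigma_0)}$ only when $\theta=\theta_0$.

Apply Jensen's inequality to (1), conditionally on $Y$, and use $\mathrm E\{u(t)\mid Y\}=0$. For $\theta\ne\theta_0$ and every $t$, this gives

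$$\mathrm E\{l_t(\theta)-l_t(\theta_0)\}\le\mathrm E\log\frac{\bar f_\theta(Y)}{f_{(\mu_0,\sigma_0)}(Y)}<0,$$

because the middle term is minus the Kullback–Leibler divergence between two distinct laws.

Fix $\eta>0$. The left-hand side is continuous in $(t,\theta)$, so it is bounded above by a negative constant on the compact set $[0,T]\times\{\theta\in\Theta:|\theta-\theta_0|\ge\eta\}$. By the uniform law of large numbers, $l^n_t(\theta)<l^n_t(\theta_0)$ on this whole set with probability tending to one.

Since $\eta$ is arbitrary, there is a deterministic sequence $\eta_n\to0$ such that, with probability tending to one,

$$\text{for all }t\in[0,T]\text{ and }\theta\in\Theta,\qquad l^n_t(\theta)\ge l^n_t(\theta_0)\ \Longrightarrow\ \theta\in B_n:=\{\theta:|\theta-\theta_0|\le\eta_n\}.\tag{8}$$

Enlarging $\eta_n$, we may assume that $\sqrt n\,\eta_n\to\infty$. From now on, $n$ is so large that $\eta_n<\min(\delta,\sigma_0/2)$.

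*Expansion in $q$.* Let $\widetilde S_n(t)=\sum_ju_j(t)/\sqrt{nv(t)}$. This process is the image under $\Psi$ of the vector obtained from $W_n$ by deleting the factors $Y_j-\mu_0$, which is again a normalized sum of centred i.i.d. vectors. So $\sup_t|\widetilde S_n(t)|$, like $\sup_t|S_n(t)|$, is $O_P(1)$. Uniformly over $t\in[0,T]$ and $(q,\nu)\in B_n$, we then have

$$\frac{\partial_ql^n_t(0,\nu)}{\sqrt{nI(t)}}=\frac{\sigma_0^2}{\sigma^2}\big\{S_n(t)-(\mu-\mu_0)\widetilde S_n(t)\big\}=S_n(t)+o_P(1),$$

$$\frac{\partial_q^2l^n_t(q,\nu)}{nI(t)}=-1+o_P(1).$$

The first line follows from (6). The second follows from the uniform law of large numbers on $[0,T]\times\{|\theta-\theta_0|\le\sigma_0/2\}$, the uniform continuity of its limit, and (7).

Let $e_n=o_P(1)$ be the larger of the suprema of the absolute values of the two remainders. Put

$$D_t(q,\nu)=2\{l^n_t(q,\nu)-l^n_t(0,\nu)\},\qquad h=q\sqrt{nI(t)}.$$

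Taylor's formula in $q$, with Lagrange remainder, gives

$$\big|D_t(q,\nu)-\{2hS_n(t)-h^2\}\big|\le e_n(2|h|+h^2)\qquad\text{for all }t\in[0,T],\ (q,\nu)\in B_n.\tag{9}$$

*Two-sided bound.* Put $q_t^\ast=S_n(t)/\sqrt{nI(t)}$. With probability tending to one, (8) holds, $e_n<1$, and $\sup_t|q_t^\ast|\le\eta_n$. We work on this event.

Fix $t$. Let $(\hat q,\hat\nu)$ maximize $l^n_t$ over $\Theta$, and let $(0,\tilde\nu)$ maximize it over $\Theta\cap\{q=0\}$. By (8), both points lie in $B_n$. By (C), the points $(0,\hat\nu)$ and $(q_t^\ast,\tilde\nu)$ belong to $\Theta$, so that

$$l^n_t(0,\hat\nu)\le l^n_t(0,\tilde\nu),\qquad l^n_t(q^\ast_t,\tilde\nu)\le l^n_t(\hat q,\hat\nu).$$

Since $\Lambda_n(t)=2\{l^n_t(\hat q,\hat\nu)-l^n_t(0,\tilde\nu)\}$, it follows that

$$D_t(q_t^\ast,\tilde\nu)\le\Lambda_n(t)\le D_t(\hat q,\hat\nu).$$

Apply (9) on both sides. On the left, $h=S_n(t)$. On the right, maximize the bound $2|h|(|S_n(t)|+e_n)-(1-e_n)h^2$ over $h\in\mathbb R$. We obtain, for every $t$,

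$$S_n^2(t)-e_n\{2|S_n(t)|+S_n^2(t)\}\ \le\ \Lambda_n(t)\ \le\ \frac{\{|S_n(t)|+e_n\}^2}{1-e_n}.$$

As $e_n=o_P(1)$ and $\sup_t|S_n(t)|=O_P(1)$, this proves the second half of (2) under $\mathcal H_0$. By Section 5.2, it also holds under $\mathcal H_{a\vec t^\star}$.

Finally, $\Lambda_n$ has continuous paths, being a difference of maxima over compact sets of a jointly continuous function. By (2), Slutsky's lemma and the continuous mapping theorem, $\Lambda_n\Rightarrow Z^2$ in $C[0,T]$ under both hypotheses. Evaluation at finitely many points and the supremum are continuous on $C[0,T]$, which gives the remaining assertions. ∎
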